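\documentclass[final,3p]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{frontmatter}

\title{An Energy-Competitive Framework for Decentralized Assignment and Trajectory Generation with a Prescribed Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how much energy $N$ double-integrator agents need to occupy $N$ of $M\geq N$ known, possibly moving goals by a given deadline when they communicate only at short range. The agents are disks in an obstacle-free plane. They know $N$, share a clock and a coordinate frame, have room to brake initially, and are not subject to speed or input limits. For non-overlapping goals and any communication range larger than the disk diameter, we give a deterministic protocol that is always collision-free and always meets the deadline. Its energy is at most $O(N^3)$ times the centralized optimum, plus a term that depends neither on $M$ nor on the distances to be traveled. Then, we show that for formations whose ratio of largest to smallest goal distance is at most $\Delta$, a shared random seed gives the factor $O(N\log^{12}\Delta)$ in expectation. Finally, we prove that no protocol, even a randomized one, has a factor below $N^3/4$ in general, or below $N/12$ for equally spaced goals.
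\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

\subsection{Motivation}

A team of interchangeable agents that moves into a formation must decide which agent takes which goal, and how each agent gets there without a collision. A central planner can make both decisions before anyone moves. Agents with a short communication range cannot. An agent may have to travel to a goal just to learn that it is taken, and it must then reach another goal in the time that is left. The control energy of a maneuver grows with the inverse cube of its duration, so late corrections are expensive. This raises two questions. Can safe arrival by a given deadline be guaranteed? If so, how much more energy does it take than the centralized solution?

\subsection{Related Work}

Our starting point is the framework of Beaver and Malikopoulos \cite{Beaver2020}, in which agents solve local assignment problems and are banned from goals that they lose to a neighbor. Their main result \cite[Theorem 1]{Beaver2020} states that the arrival times are bounded under three premises: the bans always leave enough goals available, the time parameters are sufficiently large, and the trajectories never increase the energy needed to reach the assigned goal. Their Theorem 2 replaces the last premise by the solvability of each agent's collision-constrained control problem. Bang et al. \cite{Bang2021} removed the condition on bans and optimized the arrival times for polynomial goal trajectories, but their convergence theorem keeps the monotonicity premise. Neither paper bounds the energy in terms of the centralized optimum. In the simulations of \cite{Beaver2020}, the two differ by almost four orders of magnitude in some runs.

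Turpin et al. \cite{Turpin2014} combined assignment with trajectory planning, and Panagou et al. \cite{Panagou2020} obtained safety and convergence by local goal exchanges that start from a conflict-free assignment. Dergachev and Yakovlev \cite{Dergachev2024} allow initial conflicts and prove completeness assuming that the collision avoidance layer is safe and makes progress. Kamm et al. \cite{Kamm2026} recently characterized the minimum-energy collision-free motion of two robots between prescribed rest positions.

Performance guarantees under limited communication are known for single-integrator point agents and static goals. Smith and Bullo \cite{Smith2007,Smith2009} gave algorithms whose worst-case completion time is asymptotically optimal within a natural class. Yu et al. \cite{Yu2015} used hierarchical matching to approximate the optimal expected travel distance within a constant factor when agents and goals are placed at random. To our knowledge, no earlier work compares the energy of a range-limited team with the centralized optimum on every instance.

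We borrow several ideas. Sending each agent to its nearest goal first, and building hard instances in which all agents but one start on goals, both appear in \cite{Smith2007}. Resolving surpluses from the bottom of a hierarchy upward appears in \cite{Yu2015}, and matching on the random hierarchies of Fakcharoenphol et al. \cite{FRT2004} appears in \cite{Meyerson2006}. Recruiting idle agents to speed up a search is the theme of the freeze-tag problem \cite{Arkin2006,Gavoille2025}. Sudo et al. \cite{Sudo2024} double a team of probes by recruiting settled agents to solve the dispersion problem on graphs \cite{Augustine2018}.

Under Assumptions \ref{smp:perfect}--\ref{smp:brake} below, and without speed or input limits, we contribute: (1) a deterministic protocol that is safe and meets any prescribed deadline, with none of the premises of \cite{Beaver2020,Bang2021} listed above; (2) a proof that its energy is within a factor $O(N^3)$ of the centralized optimum, up to an additive term; (3) a randomized protocol with factor $O(N\log^{12}\Delta)$ for formations of spread at most $\Delta$; and (4) lower bounds for all protocols, which show that the first factor is optimal up to a constant, and that the second is optimal up to logarithms when $M=\Delta=N$. Our protocols differ from that of \cite{Beaver2020}, and we make no new claim about the latter.

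\subsection{Organization of This Paper}

In Section \ref{sec:problem}, we state the model and relate the optimal energy to a static matching cost. In Section \ref{sec:assignment}, we solve the assignment problem for point agents that communicate only when they meet. Then, in Section \ref{sec:trajectory}, we convert this solution into safe trajectories and prove our main result, Theorem \ref{thm:main}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conclusion} discusses limitations and open questions.

\section{PROBLEM FORMULATION}\label{sec:problem}

Let $\mathcal{A}=\{1,\dots,N\}$ index the agents and $\mathcal{F}=\{1,\dots,M\}$ the goals, where $2\leq N\leq M$, and let $T>0$ be the deadline. Agent $i$ starts in the state $(\mathbf{p}_i^0,\mathbf{v}_i^0)$ and obeys
\begin{equation}
\dot{\mathbf{p}}_i(t)=\mathbf{v}_i(t),\qquad \dot{\mathbf{v}}_i(t)=\mathbf{u}_i(t),
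\end{equation}
with $\mathbf{u}_i\in L^2([0,T];\mathbb{R}^2)$. The energy of the team is
\begin{equation}
E=\frac12\sum_{i\in\mathcal{A}}\int_0^T\|\mathbf{u}_i(t)\|^2\,dt .
\end{equation}
The agents are disks of radius $R>0$, and a motion is \emph{safe} if $\|\mathbf{p}_i(t)-\mathbf{p}_j(t)\|\geq 2R$ for all $i\neq j$ and all $t$. As in \cite[Problem 2]{Beaver2020}, we place no bound on speeds or inputs. With such bounds, a fixed deadline could not be met from every initial state.

\begin{definition}
The \emph{formation} is a family of $C^2$ curves $\mathbf{p}_k^*:[0,T]\to\mathbb{R}^2$, $k\in\mathcal{F}$. It has \emph{spread} at most $\Delta\geq2$ if, at every time, the largest distance between two goals is at most $\Delta$ times the smallest. The team \emph{arrives} if there is an injection $\pi:\mathcal{A}\to\mathcal{F}$ with $\mathbf{p}_i(T)=\mathbf{p}^*_{\pi(i)}(T)$ and $\mathbf{v}_i(T)=\dot{\mathbf{p}}^*_{\pi(i)}(T)$ for all $i$. The \emph{centralized optimum} $E^*$ is the infimum of $E$ over all safe motions that arrive.
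\end{definition}

Next, we specify what the agents know.

\begin{definition}\label{def:protocol}
Two distinct agents are \emph{neighbors} while their distance is at most $h$, where $h>2R$. A \emph{protocol} determines the input and messages of each agent causally from its index, its own state, the time, the formation, the constants of the problem (including $N$), and what it has sensed or received from neighbors. A \emph{randomized} protocol may also use a common random seed, drawn independently of the instance.
\end{definition}

We work under three assumptions.

\begin{assumption}\label{smp:perfect}
Sensing is exact, and messages between neighbors take no time and no energy.
\end{assumption}

This combines Assumptions 1 and 2 of \cite{Beaver2020}. In particular, a message can be relayed along a chain of neighbors.

\begin{assumption}\label{smp:goals}
Distinct goals are at least $2R$ apart at all times. The speeds of the goals and the initial speeds of the agents are at most $\bar v$, and the accelerations of the goals are at most $\bar a$ in norm.
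\end{assumption}

Thus, agents in formation may touch. The numbers $\bar v$ and $\bar a$ enter only the energy estimates.

\begin{assumption}\label{smp:brake}
The agents know a constant $\tau\in(0,T/6]$ such that $\|\mathbf{p}_i^0-\mathbf{p}_j^0\|\geq 2R+\frac{\tau}{2}\|\mathbf{v}_i^0-\mathbf{v}_j^0\|$ for all $i\neq j$.
\end{assumption}

For agents at rest, this says only that they do not overlap. Every strictly separated initial state satisfies it for small $\tau$. Some condition is needed, since two touching agents with a closing velocity must collide.

\begin{problem}\label{prb:main}
Consider a class of instances with common values of $N,M,R,h,T,\tau,\bar v,\bar a$. Find a protocol that is safe and arrives on every instance of the class, for every seed, and that satisfies
\begin{equation}\label{eq:competitive}
\mathbb{E}[E]\leq\rho\,E^*+\beta
\end{equation}
throughout the class, with $\beta$ a finite constant and $\rho$ as small as possible. We call such a protocol \emph{$\rho$-competitive}.
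\end{problem}

\subsection{Preliminaries}

Throughout, $c$ denotes a positive absolute constant that may change between occurrences, and logarithms are to base two. Ties are broken by a fixed rule, so all agents obtain the same result when they compute an object from the formation.

Suppose that an agent spends energy $e$ on $[t_0,t_1]$. The Cauchy--Schwarz inequality, applied to $\int\mathbf{u}\,dt$ and to $\int(t_1-t)\mathbf{u}\,dt$, gives
\begin{align}
\|\mathbf{v}(t_1)-\mathbf{v}(t_0)\|^2&\leq 2(t_1-t_0)\,e,\label{eq:speed}\\
\|\mathbf{p}(t_1)-\mathbf{p}(t_0)-(t_1-t_0)\mathbf{v}(t_0)\|^2&\leq\tfrac23(t_1-t_0)^3\,e.\label{eq:drift}
\end{align}
A \emph{move} by $\mathbf{d}$ of duration $t_m$ is the straight rest-to-rest trajectory with displacement $\big(3(t/t_m)^2-2(t/t_m)^3\big)\mathbf{d}$ after time $t$. Its energy is
\begin{equation}\label{eq:move}
6\|\mathbf{d}\|^2/t_m^3 .
\end{equation}

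Next, we associate a static matching problem with each instance. Let
\begin{equation}\label{eq:static}
x_i=\mathbf{p}_i^0+\tfrac{\tau}{2}\mathbf{v}_i^0,\qquad g_k=\mathbf{p}_k^*(T-\tau),\qquad
D=\min_{\pi}\sum_{i\in\mathcal{A}}\|x_i-g_{\pi(i)}\|^2,
\end{equation}
where the minimum is over injections, and let $\mathcal{G}=\{g_1,\dots,g_M\}$.

\begin{lemma}[Static Relaxation]\label{lma:static}
$D\leq\frac43T^3E^*+8NT^2\bar v^2$.
\end{lemma}

\begin{proof}
Take a motion that arrives with assignment $\pi$, and let $e_i$ be the energy of agent $i$. By \eqref{eq:drift}, $\|\mathbf{p}^*_{\pi(i)}(T)-\mathbf{p}_i^0-T\mathbf{v}_i^0\|^2\leq\frac23T^3e_i$. The vector on the left differs from $g_{\pi(i)}-x_i$ by at most $2T\bar v$ in norm. Hence $\|x_i-g_{\pi(i)}\|^2\leq\frac43T^3e_i+8T^2\bar v^2$. Sum over $i$ and take the infimum.
\end{proof}

\section{Competitive Goal Assignment}\label{sec:assignment}

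In this section, the goals are the fixed points of $\mathcal{G}$, and the agents are points that may coincide.

\begin{definition}\label{def:plan}
A \emph{plan} has $S$ synchronous steps with positive \emph{weights} $w_1,\dots,w_S$ that are fixed in advance. Agent $i$ starts at $x_i$, and its memory initially holds $i$, $x_i$, $N$, $\mathcal{G}$, and the seed, if there is one. Before each step, agents at the same point copy each other's memories. In step $s$, agent $i$ jumps by a vector $y_{is}$ determined by its memory. The \emph{duration} of the plan is $\sum_sw_s$, and its \emph{cost} is
\begin{equation}
J=\sum_{s=1}^S w_s^{-3}\sum_{i\in\mathcal{A}}\|y_{is}\|^2 .
\end{equation}
The plan is \emph{complete} if the agents always end at distinct goals.
\end{definition}

Multiplying all weights by $\alpha$ multiplies the duration by $\alpha$ and the cost by $\alpha^{-3}$.

In the first step of our plans, agent $i$ jumps to its nearest goal $\eta_i$, which we call its \emph{home}. The squared lengths of these jumps sum to at most $D$. At each occupied goal, the agent of lowest index becomes the \emph{owner}, and the others become \emph{rovers}. A goal without an owner is \emph{vacant}. Ownership is permanent, although an owner may leave its goal temporarily.

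The \emph{excess} of a set $A\subseteq\mathcal{G}$ is $e(A)=\max\{0,\,|\{i:\eta_i\in A\}|-|A|\}$. Fix an injection $\pi$ that attains $D$, and let $d_i=\|\eta_i-g_{\pi(i)}\|$. Since $d_i\leq2\|x_i-g_{\pi(i)}\|$, and since $\pi$ sends at most $|A|$ agents into $A$,
\begin{equation}\label{eq:excess}
\sum_{i\in\mathcal{A}}d_i^2\leq4D,\qquad e(A)\leq\big|\{i:\eta_i\in A,\ g_{\pi(i)}\notin A\}\big| .
\end{equation}

The remaining steps are organized into searches, which we define next.

\begin{definition}\label{def:search}
A \emph{search} of $X\subseteq\mathcal{G}$ starts with $k\geq0$ participating rovers, and with every owner of a goal in $X$ at its goal. If $X$ has $v$ vacant goals, the search makes $\min\{k,v\}$ of the rovers owners of distinct vacant goals of $X$. It ends with all owners of goals in $X$ at their goals and the remaining rovers at a goal of $X$. Only these rovers and owners move, they jump only to goals of $X$, and nobody moves if $k=0$. The \emph{reach} of the search is $B=\sum\diam(X\cup\{z\})^2$, where the sum is over the participating rovers and $z$ is the rover's position at the start of the search.
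\end{definition}

Searches of disjoint sets can run simultaneously. A search of a set of $N$ goals leaves no rover, because there are only $N$ agents. The next lemma supplies such sets. For $g\in\mathcal{G}$, let $X(g)$ consist of the $N$ goals nearest to $g$, including $g$, and let $r(g)$ be the largest distance from $g$ to a goal of $X(g)$.

\begin{lemma}[Districts]\label{lma:districts}
There is a map $f:\mathcal{G}\to\mathcal{G}$ such that $r(f(g))\leq r(g)$ and $\diam\big(X(f(g))\cup\{g\}\big)\leq3r(g)$ for all $g$, and such that the sets $X(o)$, $o\in f(\mathcal{G})$, are pairwise disjoint. We call $X(f(g))$ the \emph{district} of $g$.
\end{lemma}

\begin{proof}
Process the goals in order of increasing $r$. If $X(g)$ meets $X(o)$ for a previously selected goal $o$, set $f(g)=o$. Otherwise, select $g$ and set $f(g)=g$. The selected sets are disjoint, $r(f(g))\leq r(g)$, and $\|g-f(g)\|\leq2r(g)$. The diameter bound follows.
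\end{proof}

\subsection{Arbitrary Formations}

In our first search, the rovers recruit a team by repeated doubling, and each team member then inspects one block of goals.

\begin{lemma}[Block Search]\label{lma:block}
Let $|X|\leq N$, and fix a \emph{hub} $o\in X$. Partition $X$ into blocks of at most $q$ goals, each with a distinguished goal, its \emph{head}, and a closed tour through its goals. Let $V$ be the sum of the squared distances from $o$ to the heads, and let $U$ be the sum of the squared tour lengths. Then there is a search of $X$ with duration at most $18$ and cost at most
\begin{equation}\label{eq:blockCost}
2B+22V+q^3U .
\end{equation}
Its weights depend only on $N$ and $q$, and are at least $\min\{N^{-1/4},1/q\}$.
\end{lemma}

\begin{proof}
Number the $m$ heads by increasing distance from $o$. Let $K=\lfloor\log N\rfloor+1$ and $m_a=\lfloor m/2^a\rfloor$, so that $m_K=0$, $m_0=m$, and $m_a-m_{a+1}\leq m_{a+1}+1$. The squared distances from $o$ to the first $m_a$ heads sum to at most $2^{-a}V$. The search has four phases. If the rovers run out in the second phase, the team waits at the hub until the fourth.

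1) In one step of weight $1$, the rovers jump to $o$ and form the team. This costs at most $B$.

2) For $a=K-1,\dots,0$, there is a round of two steps, each of weight $2^{-a/4}$. If a rover remains at the start of the round, then by induction the first $m_{a+1}$ heads are owned and their owners are in the team. The team therefore has at least $m_{a+1}+1$ members. It sends a separate member to each of the heads $m_{a+1}+1,\dots,m_a$. Each of them returns together with the owner of that head, if there is one. Rovers are then declared owners of the heads found vacant, as far as their number allows, and they stay with the team. The round costs at most $3\cdot2^{-a}V\cdot2^{3a/4}$. Since $\sum_{a\geq0}2^{-a/4}<6.3$, the phase has duration less than $13$ and cost at most $19V$.

3) If a rover remains, the team contains the owner of every head. Each of these owners jumps to its head in a step of weight $1$, follows the tour of its block in $q$ steps of weight $1/q$, and jumps back to $o$ in a step of weight $1$. Owners of goals other than heads have not moved, so the team now knows all vacant goals of $X$. As many rovers as possible are declared their owners. The phase has duration $3$ and cost at most $2V+q^3U$.

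4) In one step of weight $1$, every owner in the team jumps to its goal. This costs at most $V+B$.

Adding the four contributions proves the lemma.
\end{proof}

Next, we choose the sets to be searched.

\begin{definition}
For $\lambda\in\{2^j:j\in\mathbb{Z}\}$, let $G_\lambda$ be the graph on $\mathcal{G}$ that joins goals at distance at most $\lambda$. A \emph{cluster} is a connected component of some $G_\lambda$. For a cluster $C$ with $|C|\geq2$, let $\lambda(C)$ be the least such $\lambda$. The \emph{children} of $C$ are the components of $G_{\lambda(C)/2}$ contained in $C$. A cluster is \emph{small} if it has fewer than $N$ goals.
\end{definition}

The clusters form a tree whose root is $\mathcal{G}$ and whose leaves are the single goals. We write $A^+$ for the parent of a cluster $A\neq\mathcal{G}$.

\begin{lemma}[Cost of Excess]\label{lma:charge}
$\sum_{A\neq\mathcal{G}}e(A)\,\lambda(A^+)^2\leq22D$, where the sum is over clusters.
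\end{lemma}

\begin{proof}
The distance from $A$ to $\mathcal{G}\setminus A$ exceeds $\lambda(A^+)/2$. Thus, if $\eta_i\in A$ and $g_{\pi(i)}\notin A$, then $\lambda(A^+)<2d_i$. For fixed $i$, the values $\lambda(A^+)$ of these clusters are distinct powers of two, so their squares sum to at most $\frac{16}{3}d_i^2$. By \eqref{eq:excess}, the sum in the lemma is at most $\frac{64}{3}D$.
\end{proof}

The time that we allot to a cluster depends on its shape. For $|C|\geq2$, let $L(C)$ be the length of a Euclidean minimum spanning tree of $C$, and set
\begin{equation}
W(C)=\min_{o\in C}\sum_{g\in C}\|g-o\|^2,\qquad
\ell(C)=\max\bigg\{\frac{L(C)}{\lambda(C)},\ \Big(\frac{W(C)}{\lambda(C)^2}\Big)^{1/3}\bigg\}.
\end{equation}
Every spanning tree of $C$ has an edge longer than $\lambda(C)/2$, so $\ell(C)>1/2$. A goal may lie in nearly $N$ small clusters, and $\ell(C)$ may be of order $N$. The next lemma shows that the sum of $\ell$ along a chain of small clusters is nevertheless linear in $N$.

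\begin{lemma}[Nested Clusters]\label{lma:chain}
Let $C_0\subset C_1\subset\dots\subset C_p$ be clusters, each a child of the next, with $|C_0|=1$. Then $\sum_{a=1}^p\ell(C_a)\leq3|C_p|$.
\end{lemma}

\begin{proof}
Write $\lambda_a=\lambda(C_a)$, $b_a=|C_a\setminus C_{a-1}|$, and $z_a=\sum_{l=1}^ab_l\lambda_l^{2/3}$. As $C_a$ is connected in $G_{\lambda_a}$, a spanning tree of $C_{a-1}$ extends to one of $C_a$ by $b_a$ edges of length at most $\lambda_a$. Hence
\[
L(C_a)\leq\sum_{l\leq a}b_l\lambda_l\leq\lambda_a^{1/3}z_a .
\]
Every goal of $C_l$ is within $L(C_l)$ of the goal in $C_0$, so
\[
W(C_a)\leq\sum_{l\leq a}b_lL(C_l)^2\leq\sum_{l\leq a}b_l\lambda_l^{2/3}z_l^2\leq z_a^3 .
\]
Since $\lambda_l\leq2^{l-a}\lambda_a$, these two bounds give
\[
\ell(C_a)\leq z_a\lambda_a^{-2/3}\leq\sum_{l\leq a}b_l\,2^{-2(a-l)/3}.
\]
Sum over $a$, and use $(1-2^{-2/3})^{-1}<3$ and $\sum_lb_l<|C_p|$.
\end{proof}

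The collision avoidance of Section \ref{sec:trajectory} requires all agents to change direction at the same instants. All clusters must therefore share one timetable, which we construct in the following proof.

\begin{theorem}[Assignment Convergence]\label{thm:assignment}
There is a complete deterministic plan of duration $1$ with $J\leq cN^3D$. Its weights depend only on $N$ and are at least $N^{-5/4}/c$.
\end{theorem}

\begin{proof}
1) \emph{Timetable.} The first step has weight $1$. It is followed by slots $n=1,\dots,96N$ and one final slot. Let $16^{\nu(n)}$ be the largest power of $16$ that divides $n$. Slot $n$ has the weights of Lemma \ref{lma:block} for $q=2^{\nu(n)}$, multiplied by $q^{11/3}/N$. The final slot has the unscaled weights for $q=1$. All weights are at least $N^{-5/4}$. At most $96N/16^\nu$ slots have $\nu(n)=\nu$, so the duration is at most
\begin{equation}\label{eq:duration}
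19+18\cdot96\sum_{\nu\geq0}2^{-\nu/3}\leq c .
\end{equation}

Set $n(C)=0$ if $|C|=1$. For any other small cluster $C$, let $\nu_C\geq0$ be the least integer with $16^{\nu_C}\geq\ell(C)$. Then $16^{\nu_C}\leq16\ell(C)$. Let $n(C)$ be the least integer $n$ with $\nu(n)=\nu_C$ that exceeds $n(A)$ for every child $A$ of $C$. Of two consecutive multiples of $16^{\nu_C}$, at least one is not a multiple of $16^{\nu_C+1}$. Hence
\[
n(C)\leq\max_An(A)+32\,\ell(C).
\]
Following maximizing children down to a leaf and applying Lemma \ref{lma:chain} gives $n(C)\leq96|C|<96N$. Clusters with the same slot are disjoint, because $n$ increases strictly from child to parent.

2) \emph{Small clusters.} In slot $n(C)\geq1$, the rovers located in $C$ search $C$ with $q=2^{\nu_C}$. The hub is a goal that attains $W(C)$. A depth-first traversal of a minimum spanning tree orders $C$ along a path of length at most $2L(C)$. Cut this path into consecutive blocks of $q$ goals, of which the last may be shorter. The head of a block is its goal nearest to the hub, and its tour is its piece of the path, closed up.

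Write $\lambda=\lambda(C)$. Since $\ell(C)\leq q^4$, we have $\diam C\leq L(C)\leq q^4\lambda$ and $W(C)\leq q^{12}\lambda^2$. The head of a full block accounts for at most a fraction $1/q$ of that block's contribution to $W(C)$. With $k\geq1$ rovers, we therefore have
\[
B\leq kq^8\lambda^2,\qquad V\leq\frac{W(C)}{q}+L(C)^2\leq2q^{11}\lambda^2,\qquad U\leq\big(4L(C)\big)^2\leq16q^8\lambda^2 .
\]
Thus \eqref{eq:blockCost} is at most $62kq^{11}\lambda^2$. After the weights are multiplied by $q^{11/3}/N$, the search costs at most
\begin{equation}\label{eq:clusterCost}
62N^3k\,\lambda(C)^2 .
\end{equation}
This bound also holds for $k=0$.

From the first step until the end of slot $n(C)$, the agents located in $C$ are exactly those whose home is in $C$. If a rover remains after that slot, every goal of $C$ is owned. Hence at most $e(C)$ rovers remain in $C$. The same is true of a single goal after the first step. It follows that $k\leq\sum_Ae(A)$ in \eqref{eq:clusterCost}, where $A$ ranges over the children of $C$.

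3) \emph{Final slot.} Each remaining rover, located at some goal $g$, takes part in a search of the district of $g$, with hub $f(g)$ and $q=1$. Districts are disjoint and have $N$ goals, so the plan is complete. In a district with hub $o$, we have $U=0$ and $V\leq Nr(o)^2$. By Lemmas \ref{lma:districts} and \ref{lma:block}, the slot costs at most $(18+22N)\sum r(g)^2$, where the sum is over the remaining rovers.

Let $A$ be the largest small cluster that contains $g$. Its parent has at least $N$ goals and is connected in $G_{\lambda(A^+)}$, so at least $N$ goals lie within $N-1$ edges of $g$. Thus $r(g)\leq N\lambda(A^+)$. The rovers in $A$ therefore contribute at most $31N^3e(A)\lambda(A^+)^2$.

4) \emph{Total.} Each small cluster $A$ is charged once, either in part 2 or in part 3. By Lemma \ref{lma:charge},
\[
J\leq D+62N^3\sum_{A\neq\mathcal{G}}e(A)\lambda(A^+)^2\leq cN^3D .
\]
By \eqref{eq:duration}, rescaling to duration $1$ changes the cost and the weights by bounded factors.
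\end{proof}

\subsection{Formations of Bounded Spread}

When the goal distances span few scales, we can afford logarithmic losses, and a different search becomes preferable.

\begin{lemma}[Tree Search]\label{lma:tree}
Let $|X|\leq N$ and $K=\lfloor\log N\rfloor+1$. There is a search of $X$ with a fixed number of steps, at most $cK^2$, in which the squared lengths of all jumps sum to at most $cK^2B$.
\end{lemma}

\begin{proof}
There is a surjection $\psi$ from $[0,1]$ onto the unit square with $\|\psi(s)-\psi(s')\|^2\leq c|s-s'|$ \cite{Platzman1989}. Scale it to a square of side $\diam X$ that contains $X$, and choose one parameter value for each goal. Arrange the goals in a binary search tree by recursively taking the median parameter as the root. All depths are less than $K$. Subtrees rooted at the same depth occupy disjoint parameter intervals, so the squared lengths of the edges from their roots to the next depth sum to at most $c(\diam X)^2$. The sum over all edges is thus at most $cK(\diam X)^2$.

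The rovers first jump to the root. Rounds $a=0,\dots,K-1$ then fill the vacant goals of depth $a$. If no rover remains, nobody moves. Otherwise, by induction, all goals of depth less than $a$ are owned. In round $0$, the rovers see directly whether the root is vacant. In round $a\geq1$, they alert the owner of the root. For $d=0,\dots,a-1$ in turn, each alerted owner of depth $d$ visits each of its children and returns, which takes four steps. It alerts the child's owner if $d<a-1$, and it records whether the child is vacant if $d=a-1$. Then, for $d=a-1,\dots,1$ in turn, each alerted owner of depth $d$ carries its records to its parent and returns. The rovers now know the vacant goals of depth $a$, and as many of them as possible jump there and become owners.

A round has at most $6K+1$ steps and traverses each edge at most four times. Each rover jumps at most twice before or while becoming an owner. Since $(\diam X)^2\leq B$ whenever there is a rover, the bounds follow.
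\end{proof}

We use the following theorem of Fakcharoenphol, Rao, and Talwar \cite{FRT2004}. Let $\delta$ be a metric on $M\geq2$ points whose ratio of largest to smallest nonzero distance is $\Phi$. Then there are integers $j_0<j_1$ with $j_1-j_0\leq c(1+\log\Phi)$, and random nested partitions $\mathcal{P}_{j_0},\dots,\mathcal{P}_{j_1}$, running from the singletons to the whole set, such that each part of $\mathcal{P}_j$ has $\delta$-diameter at most $2^j$, and for all $g,g'$,
\begin{equation}\label{eq:frt}
\mathbb{E}\sum_{j:\ \mathcal{P}_j\text{ separates }g,g'}2^j\leq c\,\delta(g,g')\log M .
\end{equation}

\begin{theorem}[Bounded Spread]\label{thm:spread}
If $\mathcal{G}$ has spread at most $\Delta$, there is a randomized plan with $S\leq c\log^3\Delta$ steps of weight $1/S$ that is complete for every seed and satisfies $\mathbb{E}[J]\leq cN(\log^{12}\Delta)\,D$.
\end{theorem}

\begin{proof}
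A packing argument gives $N\leq M\leq(2\Delta+1)^2$, so $K$ and $\log M$ are at most $c\log\Delta$. Let $\delta(g,g')$ be the minimum, over paths from $g$ to $g'$ with vertices in $\mathcal{G}$, of the sum of the \emph{squared} edge lengths. This is a metric with $\delta(g,g')\leq\|g-g'\|^2$ and $\Phi\leq\Delta^2$. The agents draw the partitions in \eqref{eq:frt} from their common seed.

Call a part $X\in\mathcal{P}_j$ \emph{narrow} if $|X|<N$ and $(\diam X)^2\leq4N2^j$, where $\diam$ is Euclidean. We claim that
\begin{equation}\label{eq:wide}
r(g)^2\leq N2^j\quad\text{whenever $g$ lies in a part of $\mathcal{P}_j$ that is not narrow.}
\end{equation}
Suppose that $g\in X\in\mathcal{P}_j$ and $r(g)^2>N2^j$. For $g'\in X$, take a simple path that attains $\delta(g,g')\leq2^j$. By the Cauchy--Schwarz inequality, its first $N$ vertices (all of them, if there are fewer) are within $(N2^j)^{1/2}<r(g)$ of $g$. Fewer than $N$ goals are that close to $g$. So the path has fewer than $N$ vertices, and $\|g-g'\|\leq(N2^j)^{1/2}<r(g)$. As $g'$ was arbitrary, $X$ is narrow, which proves \eqref{eq:wide}.

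After the first step, all rovers are \emph{active}. For $j=j_0+1,\dots,j_1$ in turn, the active rovers in each narrow part of $\mathcal{P}_j$ search that part by Lemma \ref{lma:tree}. The active rovers in the other parts become inactive and wait. The set $\mathcal{G}$ is not narrow, so no active rover survives level $j_1$. Finally, the inactive rovers search their districts by Lemma \ref{lma:tree}. The plan is complete and has at most $cK^2\log\Delta$ steps.

If an active rover remains in $A\in\mathcal{P}_j$ after level $j$, then all goals of $A$ are owned by agents whose home is in $A$. Hence at most $e(A)$ active rovers remain in $A$. Each of them either adds at most $4N2^{j+1}$ to the reach of a search at level $j+1$, or becomes inactive. In the second case, by \eqref{eq:wide} and Lemma \ref{lma:districts}, it adds at most $9N2^{j+1}$ to the reach of a district search. The squared lengths of all jumps therefore sum to at most
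\[
D+cK^2N\sum_{j<j_1}\ \sum_{A\in\mathcal{P}_j}e(A)\,2^j .
\]
By \eqref{eq:excess}, $\sum_{A\in\mathcal{P}_j}e(A)$ is at most the number of agents $i$ for which $\mathcal{P}_j$ separates $\eta_i$ from $g_{\pi(i)}$. By \eqref{eq:frt}, the double sum has expectation at most $c\log M\sum_id_i^2\leq cD\log\Delta$. Multiplying by $S^3\leq c\log^9\Delta$ gives the bound on $\mathbb{E}[J]$.
\end{proof}

\section{Safe Trajectory Generation}\label{sec:trajectory}

We now let disks execute a plan. Speeds grow with the size of the instance while $h$ stays fixed, so we do not rely on evading an agent once it has been sensed. Instead, each agent receives private lanes. Let
\begin{equation}
\varepsilon=\min\{h-2R,\,R\},\qquad\omega=2R+\varepsilon,\qquad P=(N+1)\,\omega .
\end{equation}

\begin{definition}
For $z\in\mathbb{Z}^2$, the \emph{site} of agent $i$ in the \emph{cell} $Pz+[0,P)^2$ is the point $Pz+(i\omega,i\omega)$. In a \emph{lane step}, every agent goes from one of its sites to one of its sites. All agents first make simultaneous horizontal moves, and then simultaneous vertical moves.
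\end{definition}

\begin{lemma}[Lanes]\label{lma:lanes}
Every lane step is safe. Moreover, while the other agents rest at their sites, an agent can leave its site, become a neighbor of every other agent in its cell, and return, using five safe moves of length at most $2P$. We call this maneuver a \emph{sweep}.
\end{lemma}

\begin{proof}
Sites of distinct agents differ by a nonzero multiple of $\omega$ in each coordinate. In each half of a lane step, one of the two coordinates is constant for all agents. Hence the step is safe.

All sites lie on the diagonals $\{(x,y):x-y\in P\mathbb{Z}\}$, which are $P/\sqrt2>4R$ apart. The sweeping agent moves a distance $2R$ perpendicular to its diagonal. It travels parallel to the diagonal until it is opposite the first site of the cell, then the last site, and then its own site, to which it returns. On the parallel line, it is at least $2R$ from every site, and it passes each site of the cell at distance $2R<h$. During the two perpendicular moves, it is at least $\sqrt2\,\omega$ from the other sites on its diagonal and more than $2R$ from the other diagonals.
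\end{proof}

\subsection{Entering and Leaving the Lanes}

The initial configuration and the formation may both be tightly packed. One procedure handles both. Let $n_0=\lceil P/\varepsilon\rceil$ and $Y=Nn_0\varepsilon$.

\begin{lemma}[Alignment]\label{lma:align}
There is a deterministic decentralized procedure that takes any safe configuration at rest to one in which every agent rests at one of its sites. It consists of $Nn_0+2$ safe simultaneous moves, and each agent travels at most $Y+2P$. The trajectory of agent $i$ depends only on the indices and starting points of the agents in its component of the graph that joins starting points at distance at most $Y+\omega$.
\end{lemma}

\begin{proof}
The \emph{band} of agent $i$ is the set of points whose height lies in $i\omega+[0,\varepsilon)+P\mathbb{Z}$. Say that $i$ \emph{pushes} $j$ if their abscissas differ by less than $2R$, agent $j$ is higher than agent $i$, and their distance is at most $\omega$. Before each of the first $Nn_0$ moves, the agents determine the smallest set of \emph{movers} that contains every agent outside its band and every agent pushed by a mover. As $\omega\leq h$, this needs only relays between neighbors. All movers then move up by $\varepsilon$.

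Only the distance between a mover $i$ and a resting agent $j$ can change. If their abscissas differ by at least $2R$, they cannot collide. Otherwise, their heights differ. If $j$ is lower, the distance increases. If $j$ is higher, it is not pushed by $i$, so the distance starts above $\omega$ and stays above $\omega-\varepsilon=2R$. Thus the moves are safe.

Abscissas do not change during these moves. By safety, two agents whose abscissas differ by less than $2R$ keep their vertical order. An agent can therefore be pushed only by agents that started lower. List the agents by increasing initial height. Once the first $a-1$ agents have stopped for good, the $a$th moves only while it is outside its band. It enters the band within $n_0$ further moves, since a move by $\varepsilon$ cannot skip it, and then stops for good. After $Nn_0$ moves, every agent is in its band.

Each agent now moves down to the lower edge of its strip of the band. This is safe because distinct bands are at least $2R$ apart. It then moves horizontally to its nearest site, which is safe because the heights now differ by at least $\omega$.

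Finally, each agent rises by between $0$ and $Y$ in the first $Nn_0$ moves. So pushing occurs only between agents that started within $Y+\omega$ of each other, which gives the last statement.
\end{proof}

\subsection{The Full Solution to Problem \ref{prb:main}}

Given a complete plan of duration $1$, the protocol has six stages.

\begin{enumerate}
\item \emph{Braking.} On $[0,\tau]$, agent $i$ applies $\mathbf{u}_i=-\mathbf{v}_i^0/\tau$ and stops at the point $x_i$ of \eqref{eq:static}.

\item \emph{Alignment.} The agents execute the procedure of Lemma \ref{lma:align}.

\item \emph{Assignment.} Each agent keeps track of its position and memory in the plan. Before each step of the plan, agents $1,\dots,N$ sweep in turn. They exchange their plan memories, as these stood before the sweeps, and each keeps those that belong to agents with its own plan position. In one lane step, each agent then goes to its site in the cell that contains its next plan position.

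\item \emph{Survey.} Agents $1,\dots,N$ take turns. Using lane steps, an agent visits and sweeps every cell whose index differs from that of its own cell by at most $\lceil N(Y+\omega)/P\rceil$ in each coordinate, and then returns. It records the indices and assigned goals of the agents that it meets.

\item \emph{Landing.} Consider the run of Lemma \ref{lma:align} that would start with every agent at its assigned point of $\mathcal{G}$. Each agent computes its own trajectory in this run. In one lane step, it goes to the site at which that trajectory ends. All agents then follow their trajectories backward in time.

\item \emph{Velocity matching.} On $[T-2\tau,T]$, the agent assigned to goal $k$ follows $\mathbf{p}_k^*(\theta(t))$, where
\[
\theta(t)=T-\tau+\frac{(t-T+2\tau)^2}{4\tau}.
\]
\end{enumerate}

The lane step for step $s$ of the plan lasts $w_sT/4$, split equally between its two moves. The other moves of Stages 2--5 form a sequence whose length is known in advance. They share equally the remaining time, $3T/4-3\tau\geq T/4$. Next, we present our main result.

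\begin{theorem}[Safe Arrival and Energy]\label{thm:main}
Let Assumptions \ref{smp:perfect}--\ref{smp:brake} hold, let $h>2R$ and $T>0$ be arbitrary, and set $\beta_0=R^2/T^3+\bar v^2/\tau+\bar a^2\tau$.

(a) With the plan of Theorem \ref{thm:assignment}, the protocol is deterministic and safe, it arrives at time $T$, and
\begin{equation}\label{eq:mainA}
E\leq cN^3E^*+\Big(\frac{NR}{\varepsilon}\Big)^{c}\beta_0 .
\end{equation}

(b) If the formation has spread at most $\Delta$, then with the plan of Theorem \ref{thm:spread}, the protocol is safe and arrives at time $T$ for every seed, and
\begin{equation}\label{eq:mainB}
\mathbb{E}[E]\leq cN(\log^{12}\Delta)\,E^*+\Big(\frac{NR\log\Delta}{\varepsilon}\Big)^{c}\beta_0 .
\end{equation}
\end{theorem}

\begin{proof}
1) \emph{Information.} The points $x_i$ are distinct, so no memory is shared before the first step of the plan. Before each later step, agents with the same plan position are in the same cell. By Lemma \ref{lma:lanes}, Stage 3 reproduces the plan, and so it assigns distinct goals. In the run considered in Stage 5, all starting points in the component of agent $i$ lie within $N(Y+\omega)$ of its own. After Stage 4, agent $i$ knows all of them. It can thus identify its component and, by Lemma \ref{lma:align}, compute its trajectory.

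2) \emph{Safety and arrival.} In Stage 1, the relative position of agents $i$ and $j$ changes by at most $\frac\tau2\|\mathbf{v}_i^0-\mathbf{v}_j^0\|$, so Assumption \ref{smp:brake} gives safety. Stages 2--5 consist of lane steps, sweeps, an alignment, and a time-reversed alignment. They are safe by Lemmas \ref{lma:lanes} and \ref{lma:align}. At time $T-2\tau$, the agent assigned to goal $k$ rests at $g_k=\mathbf{p}^*_k(T-\tau)$. We have $\theta(T-2\tau)=T-\tau$, $\dot\theta(T-2\tau)=0$, $\theta(T)=T$, and $\dot\theta(T)=1$. Thus Stage 6 starts from this state and ends in the state of the goal. It is safe by Assumption \ref{smp:goals}, because all agents use the same function $\theta$.

3) \emph{Energy.} In Stage 6, the input is at most $\bar a+\bar v/(2\tau)$ in norm. Stages 1 and 6 together cost at most $N(\bar v^2/\tau+2\bar a^2\tau)$.

Let $\Gamma=NR/(\varepsilon\min_sw_s)\geq2$. The quantities $N$, $S$, $n_0$, $P/R$, and $Y/R$ are all at most $\Gamma^c$. Apart from the $S$ lane steps of Stage 3, Stages 2--5 therefore consist of at most $\Gamma^c$ moves, each of length at most $\Gamma^cR$ and duration at least $T/\Gamma^c$. By \eqref{eq:move}, their total energy is at most $\Gamma^cR^2/T^3$.

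At the start and at the end of each lane step of Stage 3, every agent is within $Y+2P$ of its plan position. The displacement of agent $i$ in lane step $s$ thus has norm at most $\|y_{is}\|+2Y+4P$. By \eqref{eq:move}, these lane steps cost at most
\[
\sum_{s,i}\frac{6\,(\|y_{is}\|+2Y+4P)^2}{(w_sT/8)^3}\leq\frac{cJ+\Gamma^cR^2}{T^3}.
\]
Altogether, $E\leq cJ/T^3+\Gamma^c\beta_0$. By Lemma \ref{lma:static}, $D/T^3\leq\frac43E^*+8N\beta_0$. Inserting the bounds on $J$ and on the weights from Theorems \ref{thm:assignment} and \ref{thm:spread} gives \eqref{eq:mainA} and \eqref{eq:mainB}.
\end{proof}

\begin{remark}
The construction uses $N$ only as a common upper bound, not exceeding $M$, on the agents' indices. If the team size is unknown, the agents can use $M$ instead, and Theorem \ref{thm:main} holds with $M$ in place of $N$.
\end{remark}

\section{Worst-Case Results}\label{sec:lower}

To assess the factors in Theorem \ref{thm:main}, we consider static goals on a line and agents that start at rest. We use only one property of a protocol: as long as a set of agents has had no neighbor outside the set, its motion does not depend on the initial states of the other agents.

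\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $M\geq N\geq2$, $R$, $h$, and $T$, and consider the instances with $\bar v=\bar a=0$. Let a deterministic or randomized protocol be given.

(a) If it is $\rho$-competitive on these instances, then $\rho\geq N^3/4$.

(b) If it is $\rho$-competitive on those with equally spaced collinear goals, which have spread at most $M$, then $\rho\geq N/12$.
\end{theorem}

\begin{proof}
Place goal $k$ at $(\Lambda^k,0)$ for (a), and at $(k\Lambda,0)$ for (b). We let $\Lambda\to\infty$, while $\rho$, $\beta$, and all other parameters stay fixed. By \eqref{eq:speed}, an agent that spends at most $\Lambda$ has speed at most $\sqrt{2T\Lambda}$, and it stays within $\gamma_0=T\sqrt{2T\Lambda}$ of its start. Let $\gamma=\gamma_0+h+1$, so that $\gamma=o(\Lambda)$.

For a given seed, the \emph{solo trajectory} of agent $i$ from goal $k$ is the one that it follows if it starts there and never has a neighbor. Consider an instance in which all agents start at distinct goals, with agent $i$ at goal $k$. Here $E^*=0$. By \eqref{eq:competitive} and Markov's inequality, $E\leq\Lambda$ with probability at least $1-\beta/\Lambda$. In that event, for large $\Lambda$, no two agents become neighbors, so all trajectories are solo. Therefore, the event $\Omega_0$ that all $NM$ solo trajectories have energy at most $\Lambda$ has probability $1-o(1)$.

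Let $I_N$ be the instance in which agent $N$ starts at the origin and each agent $l<N$ starts at goal $l$.

(a) For $k<N$, obtain $I_k$ from $I_N$ by letting agent $k$ start at goal $N$ instead. For $k\leq N$, let $\mathcal{A}_k=\{N\}\cup\{1,\dots,k-1\}$. In $I_k$, goal $k$ is unoccupied, and a central planner can move all agents of $\mathcal{A}_k$ simultaneously to the next goal on their right. This is safe, since each gap is a convex combination of its initial and final values. The lengths of the moves sum to $\Lambda^k$, so $E^*\leq6\Lambda^{2k}/T^3$ by \eqref{eq:move}. Run the protocol on all the $I_k$ with the same seed, and let $E_k$ be its energy on $I_k$. Then
\begin{equation}\label{eq:upperEk}
\mathbb{E}[E_k]\leq6\rho\Lambda^{2k}/T^3+\beta .
\end{equation}
By Markov's inequality, the event $\Omega$ that $\Omega_0$ holds and $E_k\leq\Lambda^{2k+1}$ for all $k$ has probability $1-o(1)$. Fix a seed in $\Omega$.

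Let $\sigma_0=0$, and let $\sigma_k$ be the first time at which, in $I_N$, an agent of $\mathcal{A}_k$ reaches the abscissa $\Lambda^k-\gamma$, with $\sigma_k=\infty$ if none does. In both $I_k$ and $I_N$, the agents outside $\mathcal{A}_k$ start at distinct goals of index at least $k$. While they are solo, they are farther than $h$ from each other and from every point of abscissa at most $\Lambda^k-\gamma$. None of them can therefore acquire a first neighbor by time $\min\{\sigma_k,T\}$. Up to that time, they are solo in both instances, and $\mathcal{A}_k$ moves identically in both.

Some agent ends at a goal of index at least $N$, so $\sigma_N\leq T$. For $1\leq k<N$, up to time $\min\{\sigma_k,T\}$, all agents of $\mathcal{A}_{k+1}$ in $I_N$ have abscissa at most $\Lambda^k+\gamma<\Lambda^{k+1}-\gamma$. Hence
\[
0=\sigma_0<\sigma_1<\dots<\sigma_N\leq T .
\]

At time $\sigma_{k-1}$ in $I_N$, every agent of $\mathcal{A}_k$ has abscissa at most $\Lambda^{k-1}+\gamma$ and speed at most $\sqrt{2T}\,\Lambda^{k-1/2}$. For $k=1$, this holds because agent $N$ starts at rest at the origin. For $k>1$, the speed bound follows from \eqref{eq:speed}: the agents of $\mathcal{A}_{k-1}$ have moved as in $I_{k-1}$, where $E_{k-1}\leq\Lambda^{2k-1}$, and agent $k-1$ has been solo. Thus, the agent that defines $\sigma_k$ deviates by at least $(1-o(1))\Lambda^k$ from coasting during $[\sigma_{k-1},\sigma_k]$. It does the same in $I_k$. By \eqref{eq:drift},
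\[
E_k\geq\Big(\frac32-o(1)\Big)\frac{\Lambda^{2k}}{(\sigma_k-\sigma_{k-1})^3},
\]
uniformly on $\Omega$. The $N$ intervals have total length at most $T$, so convexity gives
\[
\sum_{k=1}^N\frac{E_k}{\Lambda^{2k}}\geq\Big(\frac32-o(1)\Big)\frac{N^4}{T^3}\qquad\text{on }\Omega .
\]
Taking expectations, using \eqref{eq:upperEk}, and letting $\Lambda\to\infty$ yields $6\rho N\geq\frac32N^4$.

(b) Consider $I_N$. Moving every agent to the next goal on its right shows that $E^*\leq6N\Lambda^2/T^3$. Fix a seed in $\Omega_0$, and let $\hat v$ be the largest speed attained by any agent. Call agent $N$ \emph{informed} from time $0$, and any other agent informed from the moment that it first has a neighbor. Solo agents never meet each other, so an agent becomes informed only within distance $h$ of an agent that is already informed. The largest abscissa of an informed agent therefore grows at rate at most $\hat v$, apart from at most $N-1$ jumps of size at most $h$.

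Some agent ends at abscissa at least $N\Lambda$, and it cannot have remained solo. Hence $N\Lambda\leq\hat vT+(N-1)h$. By \eqref{eq:speed},
\[
E\geq\frac{\hat v^2}{2T}\geq(1-o(1))\frac{N^2\Lambda^2}{2T^3}\qquad\text{on }\Omega_0 .
\]
Comparing with \eqref{eq:competitive} and letting $\Lambda\to\infty$ gives $\rho\geq N/12$.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:lower} show that the optimal ratio for arbitrary formations is $\Theta(N^3)$ for every $M\geq N$, with or without randomization. For $M=N$ and spread at most $\Delta$, where $N\leq\Delta\leq N^{O(1)}$, the optimal randomized ratio is $N$ up to a polylogarithmic factor. In both cases, the order of the ratio is the same for every finite $h>2R$.

\begin{remark}
For static goals and agents at rest, $E^*$ is proportional to $T^{-3}$. A decentralized team with deadline $NT$ can thus match the energy of a central planner with deadline $T$, up to a constant factor and an additive term. By Theorem \ref{thm:lower}(a), a deadline of this order is also necessary in the worst case.
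\end{remark}

\section{Conclusion}\label{sec:conclusion}

In this paper, we replaced the conditional convergence guarantees of \cite{Beaver2020,Bang2021} by a protocol that, under Assumptions \ref{smp:perfect}--\ref{smp:brake} and without actuator limits, is safe and arrives by any prescribed deadline. Its competitive ratio for energy is $O(N^3)$, and no protocol has a ratio of smaller order. For formations of polynomial spread, a shared random seed gives a nearly linear ratio.

Our results are analytical, and we have not optimized the constants or tested the protocols in simulation. The additive term is a polynomial of high degree in $N$, so the energy bounds are most informative when the travel distances are large compared with the agents. Reducing or removing this term is one direction for future work. Others are to determine whether a deterministic protocol attains a nearly linear ratio for polynomial spread, and to find the best achievable deadline under speed and input limits.

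\end{document}
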